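# A Short Proof of the Generalization Bound for Tilted Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models are flexible and easy to interpret, and the tilted sparse additive model (T-SpAM) of Wang et al. (2023) adapts them to outliers and imbalanced labels. However, the proof of its main theorem, a generalization bound, imports two substantial results: an entropy estimate for smooth kernel classes and a localized concentration inequality. This paper gives a short proof that needs neither. We cover the possible estimators by finitely many translates of one small set, apply the textbook Rademacher bound to each translate, and take a union bound. The argument uses a single scale, treats every kernel smoothness in the same way, and improves the exponent. Two function approximation bounds follow.

## 1. Introduction

An additive model predicts by a sum $f(x)=\sum_{j=1}^p f_j(x_j)$ of univariate functions (Stone, 1985; Hastie & Tibshirani, 1990). A group penalty lets it select variables as well (Ravikumar et al., 2009). Such models are usually fitted by minimizing an average loss, which is sensitive to outliers and neglects rare classes. Wang et al. (2023) replaced the average by the tilted risk of Li et al. (2021) and called the resulting kernel estimator T-SpAM.

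Their main theorem (Theorem 3.3 there) concerns $C^\nu$ kernels and the regularization parameter $\lambda=n^{-\zeta}$. It bounds the generalization gap by a multiple of $n^{\Phi(s,\zeta)}\log(1/\delta)$, where

$$
\Phi(s,\zeta)=\max\Big\{\frac{s-2+2s\zeta}{4},-\frac12\Big\},\qquad
s=\begin{cases}2/(1+2\nu),&0<\nu\le 1,\\ 2/(1+\nu),&1<\nu\le 3/2,\\ 1/\nu,&\nu>3/2.\end{cases}\tag{1}
$$

The penalty bounds the $\ell_1$-norm of the coefficients by $r\asymp\sqrt n/\lambda$. A direct Rademacher estimate then gives a gap of order $(1+r)/\sqrt n$, whereas (1) asserts $(1+r^{s/2})/\sqrt n$ with $s<2$. The difficulty is this sublinear dependence on $r$. The original proof obtains it from the covering number theorems of Shi et al. (2011) and Shi (2013), together with a concentration inequality of Wu et al. (2007) that rests on chaining and localization.

In this paper we obtain it directly. The contributions are as follows.

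- *A short proof.* Appendix B contains the whole argument. Its only empirical process input is the basic Rademacher bound for a bounded Lipschitz loss. The capacity estimate is proved from Taylor's formula, a variance computation and rounding.
- *A sharper bound.* The three cases in (1) can be replaced by any $s>1/(1+\nu)$. The constant stays bounded as the tilt tends to zero.
- *Function approximation.* The bounds of Wang et al. (2023) for zero-mean and for symmetric noise follow under fewer assumptions.

**Related works:** Lee et al. (2020) bound tilted risks by the Rademacher complexity of the loss class, and Aminian et al. (2025) give uniform and information-theoretic bounds. These general results leave the capacity of the T-SpAM class to be estimated. Shi et al. (2019) refine the covering number theorems cited above.

Our ingredients all have precedents. The coefficient bound and the removal of the logarithm follow Wang et al. (2023), and both are reproved here. Lemma B.2 is a power function estimate from kernel interpolation (Wendland, 2005), and using that error twice is the doubling trick (Schaback, 1999). The sampling step is Maurey's (Pisier, 1981). Makovoz (1996) and Siegel & Xu (2021) combine it with local approximation. Splitting a class into finitely many pieces before taking Rademacher averages is the method of Maurer et al. (2014). Our contribution is to combine these ideas so that one scale suffices. Table 1 compares the proofs.

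*Table 1. Properties of the proofs (✓: yes, ×: no).*

| | Direct Rademacher bound | Wang et al. (2023) | This paper |
|---|:-:|:-:|:-:|
| Reaches (1) for $\zeta>-1/2$ | × | ✓ | ✓ |
| Avoids kernel entropy theorems | ✓ | × | ✓ |
| Avoids chaining and localization | ✓ | × | ✓ |
| Avoids case distinctions in $\nu$ | ✓ | × | ✓ |
| Improves (1) for $\zeta>-1/2$ | × | × | ✓ |

## 2. Tilted Sparse Additive Models

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$. Each $\mathcal X_j\subset\mathbb R$ carries a symmetric positive semidefinite kernel $K_j$, with reproducing kernel Hilbert space $\mathcal H_{K_j}$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ consists of independent copies of $(X,Y)\sim\rho$.

**Definition 2.1.** For a loss $\ell$ and a tilt $t\neq0$, the population and empirical tilted risks are

$$
\mathcal R(t,f)=\frac1t\log\mathbb E\,e^{t\ell(f(X),Y)},\qquad
\mathcal R_{\mathbf z}(t,f)=\frac1t\log\Big(\frac1n\sum_{i=1}^n e^{t\ell(f(x_i),y_i)}\Big).
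$$

Let $\mathcal H_{\mathbf z}$ be the space of functions $f=\sum_{j=1}^p\sum_{i=1}^n\alpha_{ji}K_j(x_{ij},\cdot)$. Given weights $\tau_j>0$, let $\Omega_{\mathbf z}(f)$ be the minimum of $\sum_j\tau_j\|\boldsymbol\alpha_j\|_2$ over all such representations of $f$. For $\lambda>0$, a T-SpAM estimator is any

$$
f_{\mathbf z,t}\in\arg\min_{f\in\mathcal H_{\mathbf z}}\{\mathcal R_{\mathbf z}(t,f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{2}
$$

## 3. Theoretical Analysis

We state the assumptions and results here, and prove the two theorems in **Appendices B and C**.

### 3.1. Generalization Bound of T-SpAM

**Definition 3.1.** For regression, the projection is $\mathcal P(u)=\max\{-M,\min\{u,M\}\}$ and $J=[-M,M]$. For classification, it is $\mathcal P(u)=1/(1+e^{-u})$ and $J=[0,1]$. We write $\mathcal P(f)=\mathcal P\circ f$.

In both cases $\mathcal P$ is $1$-Lipschitz with values in $J$, and $0\in J$.

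**Assumption 3.2.** Each $\mathcal X_j$ is bounded, so that after rescaling $\mathcal X_j\subset[0,1]$. Each $K_j$ is of class $C^\nu$, where $\nu>0$. That is, with $q=\lceil\nu\rceil$, it is the restriction of a $C^{q-1}$ function on $[0,1]^2$ whose derivatives of order $q-1$ are Hölder with exponent $\nu-q+1$. We put $\kappa=\sup_{j,u}\sqrt{K_j(u,u)}$.

**Assumption 3.3.** The output satisfies $|Y|\le M$, and the loss is nonnegative. There are $B,L>0$ such that, for every output $y$, the function $\ell(\cdot,y)$ is at most $B$ and $L$-Lipschitz on $J$.

These are the hypotheses of Wang et al. (2023), with their standing conventions written out. Bounded inputs are required by the covering theorems they cite. Their coefficient bound uses $\ell\ge0$ and the bound on $\ell(0,y)$.

The symbol $\lesssim$ hides a constant depending only on $p,\nu,B,L$, the kernels and the weights. A subscript marks any further dependence.

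**Theorem 3.4.** *Suppose that Assumptions 3.2 and 3.3 hold. Let $n\ge1$, $\lambda>0$, $t\ne0$ and $0<\delta<1$, and put $m=\lceil(\sqrt n/\lambda)^{1/(1+\nu)}\rceil$. With probability at least $1-\delta$,*

$$
\big|\mathcal R(t,\mathcal P(f_{\mathbf z,t}))-\mathcal R_{\mathbf z}(t,\mathcal P(f_{\mathbf z,t}))\big|
\lesssim e^{2|t|B}\sqrt{\frac{m\log(2m)+\log(1/\delta)}{n}}.\tag{3}
$$

*In particular, if $\lambda=n^{-\zeta}$ with $\zeta\in\mathbb R$, then for every $s>1/(1+\nu)$,*

$$
\big|\mathcal R(t,\mathcal P(f_{\mathbf z,t}))-\mathcal R_{\mathbf z}(t,\mathcal P(f_{\mathbf z,t}))\big|
\lesssim_s e^{2|t|B}\,n^{\Phi(s,\zeta)}\sqrt{\log(2/\delta)}.\tag{4}
$$

*Remark 3.5.* All three values of $s$ in (1) exceed $1/(1+\nu)$. Also, $\sqrt{\log(2/\delta)}\le2\log(1/\delta)$ for $\delta\le1/2$, and the same holds with another constant on any range $\delta\le\delta_0<1$. Hence (4) contains Theorem 3.3 of Wang et al. (2023). Moreover, (3) tends to zero whenever $\zeta<\nu+1/2$. The three cases of (1) require $\zeta<\nu$, $\zeta<\nu/2$ and $\zeta<\nu-1/2$, respectively.

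*Remark 3.6.* The factor $\log(1/\delta)$ in the original statement must be read as in Remark 3.5, because no constant works uniformly as $\delta\to1$. To see this, take a one-point input space, $p=K_1=\tau_1=M=1$, equiprobable labels $\pm1$, the squared loss, $\zeta=1/2$ and any odd $n$.

The objective at a constant $c$ is $\mathcal R_{\mathbf z}(t,c)+|c|/n$. Its first term has slope $-2\bar y$ at zero, where the mean label satisfies $|\bar y|\ge1/n$. So the minimizer is nonzero, and comparing $c$ with $-c$ shows that it has the sign of the majority label. The gap is therefore positive for each of the $2^n$ samples, while $\log(1/\delta)\to0$.

### 3.2. Function Approximation Bounds

Now take the squared loss and the regression projection. Suppose that $Y=f^*(X)+\epsilon$, where $f^*=\sum_jf_j^*$ and $f_j^*\in\mathcal H_{K_j}$. Here and in Appendix C, constants may also depend on $M$ and $f^*$.

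**Theorem 3.7.** *Suppose that Assumptions 3.2 and 3.3 hold. Let $\lambda=n^{-\zeta}$, let $s$ be as in (1), and put*

$$
\Delta=n^{\Phi(s,\zeta)}\sqrt{\log(2/\delta)}+n^{-(1+2\zeta)/4}.
$$

*Each of the following holds with probability at least $1-\delta$.*

*(i) If $\mathbb E(\epsilon\mid X)=0$ and $t\ne0$, then $\|\mathcal P(f_{\mathbf z,t})-f^*\|^2_{L^2(\rho_{\mathcal X})}\lesssim\Delta+|t|$.*

*(ii) If $\epsilon$ is symmetric given $X$ and $-1/(2M^2)<t<0$, then $\|\mathcal P(f_{\mathbf z,t})-f^*\|^2_{L^2(\rho_{\mathcal X})}\lesssim_t\Delta$.*

These statements recover Theorems 3.6 and 3.9 of Wang et al. (2023). They require neither a bounded auxiliary estimator nor a noise density. We do not treat that paper's results on modal regression and variable selection.

## 4. Conclusion

After normalization, the T-SpAM estimator is a function with $O(m)$ parameters plus a remainder of Rademacher complexity $O(m^{-\nu-1/2}n^{-1/2})$. A union bound handles the parameters, and contraction handles the remainder. This proves the generalization theorem, with a better exponent, without chaining or entropy theorems for kernel classes.

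# Appendix

## A. Notations

*Table 2. Notations.*

| Notation | Description |
|---|---|
| $\mathcal H$ | the Hilbert direct sum $\bigoplus_j\mathcal H_{K_j}$, with norm $\Vert\cdot\Vert$ |
| $k_{j,u}$ | the section $K_j(u,\cdot)$, placed in the $j$-th summand |
| $k_x$ | $\sum_jk_{j,x_j}$, so that $f\in\mathcal H$ defines the additive function $f(x)=\langle f,k_x\rangle$ |
| $S$ | $\{\pm k_{j,u}:1\le j\le p,\ u\in\mathcal X_j\}$, whose elements have norm at most $\kappa$ |
| $\sigma_1,\dots,\sigma_n$ | independent uniform signs, independent of the sample |
| $\mathrm{Rad}(F)$ | $\mathbb E\sup_{f\in F}\frac1n\sum_i\sigma_if(x_i)$, averaged over the signs and the sample |

Since the signs are centered, $\mathrm{Rad}(c+rF)=r\,\mathrm{Rad}(F)$ for fixed $c\in\mathcal H$ and $r>0$. The suprema below are measurable, being suprema of continuous functions over subsets of the separable space $\mathcal H$.

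## B. Proof of Theorem 3.4

**Proof sketch:** The estimator lies in a multiple of $\mathrm{conv}(S)$. Lemma B.2 finds a subspace of dimension $O(m)$ close to all of $S$. Lemma B.3 uses it to cover $\mathrm{conv}(S)$ by $e^{O(m\log 2m)}$ translates of one set of small Rademacher complexity. We then apply the following standard bound to each translate.

**Lemma B.1** (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7, applied to $\pm\varphi$)**.** *Let $\varphi(u,y)$ be $L_0$-Lipschitz in $u$, with values in an interval of length $B_0$. For any fixed class $F$, with probability at least $1-\delta$,*

$$
\sup_{f\in F}\Big|\mathbb E\varphi(f(X),Y)-\frac1n\sum_{i=1}^n\varphi(f(x_i),y_i)\Big|\le2L_0\,\mathrm{Rad}(F)+B_0\sqrt{\frac{\log(2/\delta)}{2n}}.
$$

**Lemma B.2.** *For every integer $m\ge1$ there is a subspace $V\subset\mathcal H$ of dimension at most $pqm$ such that the orthogonal projection $Q$ onto $V^\perp$ satisfies*

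$$
\eta:=\sup_{\xi\in S}\|Q\xi\|\lesssim m^{-\nu/2}.
$$

*Proof.* Split $[0,1]$ into $m$ intervals $I$ of length $1/m$, and choose nodes in each set $\mathcal X_j\cap I$. If the set has at most $q$ points, take all of them. Otherwise take $q$ points $u_1,\dots,u_q$ whose absolute Vandermonde determinant is at least half its supremum over the set. Let $V$ be the span of the sections at all the nodes.

Only the second case needs an estimate. The Lagrange polynomials $\pi_a$ of the nodes are ratios of Vandermonde determinants, so $|\pi_a|\le2$ on $\mathcal X_j\cap I$. For $u\in\mathcal X_j\cap I$, consider the functional

$$
\Lambda g=g(u)-\sum_{a=1}^q\pi_a(u)g(u_a).
$$

It annihilates polynomials of degree less than $q$, and its coefficients have absolute sum at most $1+2q$. By Taylor's formula, $K_j$ is within $O(m^{-\nu})$ on $I\times I$ of a polynomial $T$ of total degree less than $q$. Applying $\Lambda$ in both variables gives

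$$
\|Qk_{j,u}\|^2\le\Big\|k_{j,u}-\sum_a\pi_a(u)k_{j,u_a}\Big\|^2=(\Lambda\otimes\Lambda)K_j=(\Lambda\otimes\Lambda)(K_j-T)\lesssim m^{-\nu}.\qquad\square
$$

**Lemma B.3.** *With $V$ and $\eta$ as above, put $\gamma=m^{-\nu-1/2}$ and*

$$
U=\{e+h:\ \|e\|\le2\gamma,\ h\in V^\perp,\ \|h\|\le\eta/\sqrt m\}.
$$

*Then $\mathrm{Rad}(U)\lesssim\gamma/\sqrt n$. Moreover, $\mathrm{conv}(S)$ is covered by $N$ translates of $U$, independent of the sample, with $\log N\lesssim m\log(2m)$.*

*Proof.* Let $w=\frac1n\sum_i\sigma_ik_{x_i}$. Taking second moments gives $\mathbb E\|w\|\le p\kappa/\sqrt n$ and $\mathbb E\|Qw\|\le p\eta/\sqrt n$. For $h\in V^\perp$ we have $\langle e+h,w\rangle=\langle e,w\rangle+\langle h,Qw\rangle$. Thus $\eta$ enters twice:

$$
\mathrm{Rad}(U)\le2\gamma\cdot\frac{p\kappa}{\sqrt n}+\frac{\eta}{\sqrt m}\cdot\frac{p\eta}{\sqrt n}\lesssim\frac{\gamma}{\sqrt n}.
$$

For the cover, write $f\in\mathrm{conv}(S)$ as the mean of a finitely supported random element of $S$. The average $g$ of $m$ independent copies satisfies $\mathbb E\|Q(f-g)\|^2\le\eta^2/m$. Fix a realization for which $h=Q(f-g)$ has norm at most $\eta/\sqrt m$. Then

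$$
f=g+v+h,\qquad v\in V,\quad\|v\|\le\|f-g\|\le2\kappa.
$$

Round each of the $m$ elements averaged in $g$ to a fixed $\gamma$-net of $S$. Round $v$ to a fixed $\gamma$-net of the ball of radius $2\kappa$ in $V$. This moves $g+v$ by at most $2\gamma$, to a point $c$ with $f\in c+U$.

It remains to count the possible $c$. We have

$$
\|k_{j,u}-k_{j,u'}\|^2=K_j(u,u)-2K_j(u,u')+K_j(u',u')\lesssim|u-u'|^{\min\{\nu,1\}},
$$

so the first net needs only $O(\gamma^{-2/\min\{\nu,1\}})$ points. By comparison of volumes, the second needs at most $(1+4\kappa/\gamma)^{pqm}$. Since $c$ is determined by $m$ points of the first net and one of the second, $\log N\lesssim m\log(2/\gamma)\lesssim m\log(2m)$. $\square$

*Proof of Theorem 3.4.* Comparing with $f=0$ in (2) and using $\ell\ge0$ gives $\lambda\Omega_{\mathbf z}(f_{\mathbf z,t})\le\mathcal R_{\mathbf z}(t,0)\le B$. Since $\|\boldsymbol\alpha_j\|_1\le\sqrt n\|\boldsymbol\alpha_j\|_2$ and $S=-S$,

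$$
f_{\mathbf z,t}\in r\,\mathrm{conv}(S),\qquad r=\frac{B\sqrt n}{\lambda\min_j\tau_j}.
$$

By Lemma B.3, the estimator lies in one of $N$ fixed classes $r(c+U)$. As $m^{1+\nu}\ge\sqrt n/\lambda$, each has Rademacher complexity

$$
r\,\mathrm{Rad}(U)\lesssim\frac{m^{-\nu-1/2}}{\lambda}\le\sqrt{\frac mn}.
$$

The function $\varphi(u,y)=t^{-1}e^{t\ell(\mathcal P(u),y)}$ satisfies the conditions of Lemma B.1 with $L_0=Le^{|t|B}$ and $B_0=Be^{|t|B}$. Also $t\varphi\ge e^{-|t|B}$, and the logarithm is $e^{|t|B}$-Lipschitz on $[e^{-|t|B},\infty)$. Hence, for every $f$,

$$
|\mathcal R(t,\mathcal P(f))-\mathcal R_{\mathbf z}(t,\mathcal P(f))|\le e^{|t|B}\Big|\mathbb E\varphi(f(X),Y)-\frac1n\sum_i\varphi(f(x_i),y_i)\Big|.\tag{5}
$$

Apply Lemma B.1 to each of the $N$ classes with $\delta/N$ in place of $\delta$. A union bound and (5) give (3).

For (4), let $\lambda=n^{-\zeta}$ and $b=n^{\max\{\zeta+1/2,\,0\}}\ge1$. Then $m\le2b^{1/(1+\nu)}$, so $m\log(2m)\lesssim_s b^s$ whenever $s>1/(1+\nu)$. Since $\sqrt{b^s/n}=n^{\Phi(s,\zeta)}$, (4) follows from (3). $\square$

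## C. Proof of Theorem 3.7

**Proof sketch:** We bound the excess tilted risk by comparing the estimator with a ridge approximation of $f^*$. Each noise assumption then converts this into an $L^2$ bound.

In both cases $f^*(X)=\mathbb E(Y\mid X)$, so $|f^*(X)|\le M$ almost surely. The squared error is therefore at most $4M^2$, which proves (i) for $|t|>1$. From now on assume $0<|t|\le\max\{1,1/(2M^2)\}$.

**Lemma C.1.** *With probability at least $1-\delta$, we have $\mathcal R(t,\mathcal P(f_{\mathbf z,t}))-\mathcal R(t,f^*)\lesssim\Delta$.*

*Proof.* Let $A_j:\mathcal H_{K_j}\to\mathbb R^n$ be evaluation at $x_{1j},\dots,x_{nj}$. Put

$$
\theta=\lambda\sqrt n,\qquad\boldsymbol\alpha_j=(A_jA_j^*+\theta I)^{-1}A_jf_j^*,\qquad g_j=A_j^*\boldsymbol\alpha_j.
$$

Then $g=\sum_jg_j\in\mathcal H_{\mathbf z}$ and $A_j(f_j^*-g_j)=\theta\boldsymbol\alpha_j$. The singular value decomposition of $A_j$ gives $\|g_j\|\le\|f_j^*\|$ and $\|\boldsymbol\alpha_j\|_2\le\|f_j^*\|/(2\sqrt\theta)$. Therefore

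$$
\|g\|_\infty\lesssim1,\qquad\lambda\Omega_{\mathbf z}(g)\lesssim\frac{\lambda}{\sqrt\theta},\qquad\frac1n\sum_i|g(x_i)-f^*(x_i)|\lesssim\sqrt{\frac\theta n}.
$$

The last two bounds both equal $n^{-(1+2\zeta)/4}$.

On uniformly bounded functions, $\mathcal R_{\mathbf z}(t,\cdot)$ has partial derivatives $O(1/n)$ in the values $f(x_i)$, uniformly over our range of $t$. Clipping does not increase the squared loss. So (2) yields

$$
\mathcal R_{\mathbf z}(t,\mathcal P(f_{\mathbf z,t}))\le\mathcal R_{\mathbf z}(t,g)+\lambda\Omega_{\mathbf z}(g)\le\mathcal R_{\mathbf z}(t,f^*)+O(n^{-(1+2\zeta)/4}).
$$

Pass to population risks using (4) on the left, and using (5) with Hoeffding's inequality on the right, each with failure probability $\delta/2$. $\square$

*Proof of Theorem 3.7.* Fix a sample satisfying Lemma C.1, let $(X,Y)$ be a fresh observation, and put $d=\mathcal P(f_{\mathbf z,t})(X)-f^*(X)$.

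(i) If $|f(X)|\le M$, the loss lies in $[0,4M^2]$. Hoeffding's lemma and Jensen's inequality then give $|\mathcal R(t,f)-\mathbb E(f(X)-Y)^2|\le2M^4|t|$. Hence

$$
\mathbb Ed^2=\mathbb E(d-\epsilon)^2-\mathbb E\epsilon^2\le\mathcal R(t,\mathcal P(f_{\mathbf z,t}))-\mathcal R(t,f^*)+4M^4|t|\lesssim\Delta+|t|.
$$

(ii) By symmetry, both $f^*(X)\pm\epsilon$ lie in $[-M,M]$ almost surely, so $|\epsilon|\le M$. Put $a=-t$ and $\beta=a(1-2aM^2)>0$. Symmetry and the inequality $\cosh x\le e^{x^2/2}$ give

$$
E_1:=\mathbb Ee^{-a(\epsilon-d)^2}=\mathbb E\big[e^{-a\epsilon^2-ad^2}\cosh(2a\epsilon d)\big]\le\mathbb E\big[e^{-a\epsilon^2}e^{-\beta d^2}\big].
$$

Let $E_0=\mathbb Ee^{-a\epsilon^2}$, so that $0<E_1\le E_0\le1$. Since $d^2\le4M^2$,

$$
\mathbb Ed^2\lesssim_t e^{-aM^2}\,\mathbb E(1-e^{-\beta d^2})\le E_0-E_1\le\log\frac{E_0}{E_1}=a\big[\mathcal R(t,\mathcal P(f_{\mathbf z,t}))-\mathcal R(t,f^*)\big]\lesssim\Delta.\qquad\square
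$$
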